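\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ntot}{N_{\mathrm{tot}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Gap-Free Quantum Krylov Learning with Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probe qubit coupled to an infinite-temperature bath sees the unknown Hamiltonian
through an operator Krylov Jacobi matrix.
Matsuura, Kawamura, Salfi, and Iso showed that the probe autocorrelation determines this matrix.
Their guarantees require the spectral lines to be resolved,
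which for a generic many-body system takes exponentially many samples in the system size.
We remove this requirement and determine the cost of the problem.
For every Hamiltonian, the first $m$ Jacobi coefficients can be learned to relative precision $\eps$
from $O(m\ln(2m)\,\kappa^2/\eps^2)$ shots, using the same probe operations.
The condition number $\kappa$ depends only on these $m$ coefficients and the bandwidth,
and it can be certified from the data.
No spectral gap, minimum weight, or dimension enters.
Among systems with bandwidth $\Lambda$ and coefficients at least $b<\Lambda/2$,
the optimal number of shots at failure probability $\eta$ is
$\Theta(e^{4\gamma m}\eps^{-2}\ln(1/\eta))$,
where $\cosh\gamma=\Lambda/2b$ and the constants depend only on $\gamma$.
The lower bound holds already for XX chains.
Arbitrary coherent control of the probe lowers the exponent from $4\gamma$ to exactly $2\gamma$.
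For local Hamiltonians we also remove the Nyquist condition,
and obtain a shot count independent of the system size within an observation window of constant length.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many quantum systems can be examined only through one controllable spin.
If the form of the Hamiltonian is known, the dynamics of that spin can determine its couplings
\cite{burgarth,difranco,sone}.
Efficient protocols are available under further assumptions,
such as Gibbs states at tunable temperatures~\cite{chenprobe}
or fast control of every qubit~\cite{liu}.
Without a model, the natural target is the sequence of Lanczos coefficients
$\beta_1,\beta_2,\dots$ of the probe observable.
They form the operator Krylov Jacobi matrix and describe how the observable spreads~\cite{parker}.

Matsuura, Kawamura, Salfi, and Iso~\cite{qkl} formulated this problem as Quantum Krylov Learning (QKL).
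Their main result, Theorem~3 of Ref.~\cite{qkl}, recovers the Jacobi matrix exactly
from the probe autocorrelation under three conditions.
(a)~The time step obeys the Nyquist criterion.
(b)~There are at least twice as many samples as spectral lines.
(c)~The samples are noiseless.
Their Theorem~4 allows shot noise and estimates the positions and weights of the lines at a cost
$\widetilde O(\omega_{\max}^3q^{-3}p_{\min}^{-2}\eps^{-2})$,
where $q$ is the smallest spacing and $p_{\min}$ the smallest weight.
A generic system of $N$ qubits has of order $4^N$ lines,
and their eight-spin example already has $q\approx5\times10^{-7}$ and $p_{\min}\approx10^{-12}$.
They observe numerically that a coarse reconstruction still gives the leading coefficients well,
but do not bound the resulting error.
They list the dependence on the gap as an open direction.

The question addressed here is how many shots the first $m$ coefficients cost
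when nothing is assumed about the individual lines.

Our central result is that the cost is governed by a single number $\kappa$,
computed from $\beta_1,\dots,\beta_m$ and the bandwidth.
Theorem~\ref{thm:main} dispenses with conditions (b) and (c), and with $q$ and $p_{\min}$.
Theorem~\ref{thm:instance} shows that a dependence on $\kappa$ is necessary at every Hamiltonian.
Theorem~\ref{thm:sharp} gives the worst-case cost up to a constant factor,
jointly in the depth, the precision, and the failure probability.
It does so both for the operations of Ref.~\cite{qkl} and for arbitrary control of the probe.
Theorem~\ref{thm:local} dispenses with condition (a) for local Hamiltonians.

Section~\ref{sec:setup} fixes the access model.
Section~\ref{sec:construction} describes the estimator,
Sec.~\ref{sec:optimal} establishes its optimality,
and Sec.~\ref{sec:local} treats local Hamiltonians.
Section~\ref{sec:discussion} covers related work and limitations, and Sec.~\ref{sec:conclusion} concludes.
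Complete proofs appear in the appendices.

\section{Setup and Observables}
\label{sec:setup}

A probe qubit and a bath of finite dimension $d_b$ evolve under an unknown Hamiltonian $H$.
Let $\sigma$ be a Pauli operator of the probe.
The Liouvillian $\mathcal L=[H,\cdot\,]$ is Hermitian for the inner product
$(A|B)=\tr(A^\dagger B)/(2d_b)$.
Its spectral measure $\mu$ at $\sigma$ is an even probability measure, and
\begin{equation}
C(t)=(\sigma|e^{i\mathcal Lt}\sigma)=\int\cos(\omega t)\,d\mu(\omega).
\end{equation}
The Lanczos coefficients of $\sigma$ are the recurrence coefficients
of the orthonormal polynomials of $\mu$~\cite{qkl,gautschi},
\begin{equation}
\omega\,\pi_n=\beta_{n+1}\pi_{n+1}+\beta_n\pi_{n-1},\qquad \pi_0=1,\quad\pi_{-1}=0 .
\label{eq:rec}
\end{equation}
The polynomial $\pi_n$ has the parity of $n$. Equivalently,
\begin{equation}
\beta_n^2=\frac{h_n}{h_{n-1}},\qquad
h_n=\min\Bigl\{\int P^2d\mu:\ P\text{ monic of degree }n\Bigr\}.
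\label{eq:var}
\end{equation}
The Jacobi matrix $J_{m+1}$ has zero diagonal and hoppings $\beta_1,\dots,\beta_m$.
We always take $1\le m<|\supp\mu|$, so that these are positive.
An estimate is \emph{$\eps$-accurate} if
\begin{equation}
\max_{1\le n\le m}\bigl|\ln(\hat\beta_n/\beta_n)\bigr|\le\eps .
\end{equation}
It then gives the transport time $\sum_{n\le m}1/\beta_n$ of Ref.~\cite{qkl}
to within a factor $e^{\pm\eps}$ as well.

Each \emph{shot} starts from a fresh maximally mixed bath.
In a \emph{free} protocol, a shot consists of preparing the probe, waiting, and measuring the probe.
This is the access model of Ref.~\cite{qkl}.
In a \emph{controlled} protocol, arbitrary operations on the probe and on ancillas
may be interleaved with the evolution, and ancillas may be kept between shots.
Protocols of either kind may be adaptive, and they are not told $d_b$.
Our estimator uses only \emph{autocorrelation shots}.
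Such a shot prepares a uniformly random eigenstate of $\sigma$, waits for a time $t$,
measures $\sigma$, and multiplies the two eigenvalues.
The result is a sign with mean $C(t)$.

Except in Sec.~\ref{sec:local}, a bandwidth $\Lambda$ with $\supp\mu\subset[-\Lambda,\Lambda]$ is known,
as condition (a) also presupposes.
Define
\begin{equation}
\kappa_m(z)=\sum_{n=0}^m|\pi_n(z)|^2,\qquad
\kappa=\max_{-\Lambda\le\omega\le\Lambda}\kappa_m(\omega).
\label{eq:kappa}
\end{equation}
Thus $1/\kappa_m$ is the Christoffel function, and $\kappa\ge\int\kappa_m\,d\mu=m+1$.
By Eq.~\eqref{eq:rec}, $\kappa$ is determined by the $m$ ratios $\beta_n/\Lambda$.
If they all equal $1/2$, for example, then $\kappa\le(m+1)^3$, however dense the spectrum is.

Throughout, $0<\eps\le1$, and the failure probability satisfies $0<\eta\le1/3$.
Constants in $O$, $\Omega$, $\Theta$, and $\lesssim$ are universal unless a subscript says otherwise.

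\section{Gap-Free Construction of the Jacobi Matrix}
\label{sec:construction}

\subsection{Two-stage construction}
\label{sec:estimator}

We use units with $\Lambda=1$.
The estimator has three parameters, a margin $a\in(0,1]$, an integer $r\ge2$, and a shot scale $S>0$.
For $k=1,\dots,K$, take $M_k$ autocorrelation shots at time $t_k$, where
\begin{equation}
t_k=\frac{k\pi}{2},\qquad K=\Bigl\lceil\frac{9r}{a}\Bigr\rceil,\qquad
M_k=\Bigl\lceil\frac{S\,m}{m^2+k^2}\Bigr\rceil .
\label{eq:design}
\end{equation}
The total is $\Ntot\le\pi S/2+K$.
Let $\hat c_k$ be the sample means, with $\hat c_0=1$ and $\hat c_{-k}=\hat c_k$.

The first stage is linear in the data.
Let $u_h$ be the uniform probability density on $[-h/2,h/2]$, and put
\begin{equation}
\chi=\id_{[-1-a/2,\,1+a/2]}*u_{a/2}*(u_{a/2r})^{*r},\qquad
d\hat\mu(\omega)=\frac{\chi(\omega)}{4}\sum_{|k|\le K}\hat c_k\cos(\omega t_k)\,d\omega .
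\label{eq:muhat}
\end{equation}
The cutoff $\chi$ equals $1$ on $[-1,1]$ and vanishes outside $[-1-a,1+a]$.

The second stage applies the Stieltjes procedure to $\hat\mu$.
That is, it returns the coefficients $\hat\beta_n$ given by Eq.~\eqref{eq:var} with $\hat\mu$ in place of $\mu$.
The measure $\hat\mu$ is signed, and the procedure reports failure
unless $p\mapsto\int p^2d\hat\mu$ is positive definite on polynomials of degree at most $m$.
No spectral line is located at any point.

\subsection{The gap-free theorem}

\begin{theorem}[Gap-free Jacobi matrix]
\label{thm:main}
Let $H$ be any Hamiltonian with $\supp\mu\subset[-\Lambda,\Lambda]$.
With time step $\pi/(2\Lambda)$ and the parameters specified in Appendix~\ref{app:main},
the estimator has the following properties.

\emph{(i)} From noiseless data it is $\eps$-accurate with
$K=9\lceil4m+\ln(72\kappa/\eps)\rceil$ samples.

\emph{(ii)} From finite shots it is $\eps$-accurate with probability at least $1-\eta$, using
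\begin{equation}
K=O\Bigl(m^2\ln\frac{\kappa}{\eps}\Bigr),\qquad
\Ntot=O\Bigl(m\ln(2m)\,\frac{\kappa^2}{\eps^2}\,\ln\frac1\eta\Bigr).
\label{eq:main}
\end{equation}
This remains true if the mean of each shot has an unknown bias of size at most
$\xi=c\,\eps/(\kappa\sqrt{m\ln(2m)})$, where $c>0$ is universal.

\emph{(iii)} Any upper bound may replace $\kappa$ in \emph{(i)} and \emph{(ii)}.
If none is known, there is a stopping rule that, with probability at least $1-\eta$,
returns an $\eps$-accurate estimate after
$O\bigl(m^2\ln(2m)\,\kappa^2\eps^{-2}\ln[\ln(4\kappa/\eps)/\eta]\bigr)$ unbiased shots.
\end{theorem}

\paragraph{Sketch of the proof.}
(I) By Eq.~\eqref{eq:var}, it is enough that the Gram matrix of $\pi_0,\dots,\pi_m$
under $\hat\mu$ be close to the identity.

(II) This Gram matrix is the integral of a matrix polynomial whose norm on the band is at most $\kappa$.
Multiplied by $\chi$, the polynomial has a rapidly converging cosine series.
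Its integral is therefore a short linear combination of the values $C(t_k)$, whatever the measure.

(III) With the allocation~\eqref{eq:design}, Parseval's identity bounds the variance of that combination
by a Sobolev norm, which classical polynomial inequalities control.

Appendix~\ref{app:main} carries out these steps.
The bias allowance covers a bath at finite temperature,
since a bath state $\rho_b$ shifts the mean of a shot by at most $\|\rho_b-\id/d_b\|_1$.

\section{Optimality of the Sample Complexity}
\label{sec:optimal}

\subsection{Lower bounds at every Hamiltonian}

A line of weight about $1/\kappa$, placed where $\kappa_m$ is largest,
changes the coefficients appreciably while hardly changing the signal.
This gives the following result, proved in Appendix~\ref{app:instance}.

\begin{theorem}[Necessity of the condition number]
\label{thm:instance}
Let $H$ be any Hamiltonian with $\supp\mu\subset[-\Lambda,\Lambda]$, and let $\eps\le1/(20m(m+1))$.
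There is a Hamiltonian $H'$, with the same bandwidth bound and condition number at most $2\kappa$,
for which the following holds.
Every protocol, free or controlled, that is $\eps$-accurate with probability at least $1-\eta$
on each of $H$ and $H'$ has
\begin{equation}
\Ntot=\Omega\Bigl(\frac{\kappa}{m^2\eps}\ln\frac1\eta\Bigr).
\label{eq:low1}
\end{equation}
If the protocol uses autocorrelation shots with times in $(0,T]$, then
\begin{equation}
\Ntot=\Omega\Bigl(\frac{\kappa^2}{R\,m^4\eps^2}\ln\frac1\eta\Bigr),\qquad
R=\sup_{0<t\le T}\frac{\min\{1,(\Lambda t)^4\}}{1-C(t)^2}.
\label{eq:low2}
\end{equation}
\end{theorem}

The factor $R$ is bounded when the signal decays on the time scale $1/\Lambda$
and has no nearly perfect revival.
Equations~\eqref{eq:main} and~\eqref{eq:low2} then agree up to a polynomial in $m$.
With no condition on revivals, Eqs.~\eqref{eq:main} and~\eqref{eq:low1} show that,
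at inverse-polynomial precision, the cost is polynomial in $m$ precisely when $\kappa$ is.

\subsection{Exact dependence on the Krylov depth}

We next eliminate all polynomial factors in the worst case.
Fix $0<b<\Lambda/2$ and define $\gamma>0$ by
\begin{equation}
\cosh\gamma=\frac{\Lambda}{2b}.
\end{equation}
Let $\mathcal C_m(\Lambda,b)$ consist of all Hamiltonians, of any finite dimension,
with $\supp\mu\subset[-\Lambda,\Lambda]$ and $\beta_1,\dots,\beta_m\ge b$.
Values $b>\Lambda/2$ would leave the class empty for large $m$,
because $\|J_{m+1}\|\ge2b\cos(\pi/(m+2))$.

\begin{theorem}[Optimal sample complexity]
\label{thm:sharp}
There is $\eps_\gamma>0$ such that, for all $m\ge1$, $\eps\le\eps_\gamma$, and $\eta\le1/3$,
the least number of shots with which a protocol is $\eps$-accurate
with probability at least $1-\eta$ on every member of $\mathcal C_m(\Lambda,b)$ is
\begin{align}
\Ntot&=\Theta_\gamma\Bigl(\frac{e^{4\gamma m}}{\eps^2}\ln\frac1\eta\Bigr)
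&&\text{for free protocols},\label{eq:free}\\
\Ntot&=\Theta_\gamma\Bigl(\frac{e^{2\gamma m}}{\eps^2}\ln\frac1\eta\Bigr)
&&\text{for controlled protocols}.\label{eq:controlled}
\end{align}
The nonadaptive estimator of Sec.~\ref{sec:estimator} attains Eq.~\eqref{eq:free}
with $K=O_\gamma(m^2+m\ln(1/\eps))$.
The lower bound in Eq.~\eqref{eq:free} holds even if $H$ is promised to be
a nearest-neighbor XX chain with the probe at one end.
\end{theorem}

\paragraph{Sketch of the proof.}
(I) The main step is a bound on $\kappa_m$ that is uniform over the class (Lemma~\ref{lem:envelope}).
Up to a constant, $\kappa_m$ is at most $e^{2\gamma m}$,
and it can approach this size only within $O_\gamma(\Lambda/m)$ of the band edges.
To prove it we split the transfer matrix into bonds whose excess growth telescopes.

(II) The narrowness of this peak removes the factor $m\ln(2m)$ from Eq.~\eqref{eq:main}.
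With control, the clock circuit of Shen, Van Beeumen, de Jong, and K\"okc\"u~\cite{shen}
samples frequencies from $\mu$ itself.
The variance is then at most $\int\kappa_m^2\,d\mu$, which is only $O_\gamma(e^{2\gamma m})$.

(III) For the lower bounds we add a faint pair of lines at $\pm\Lambda$ to a uniform chain.

The full argument is in Appendix~\ref{app:sharp}.
At fixed precision, a budget of $\Ntot$ free shots therefore reaches depth
$(\ln\Ntot)/(4\gamma)+O(1)$ in the worst case, and control of the probe doubles this depth.

\section{Local Hamiltonians without the Nyquist Condition}
\label{sec:local}

The bandwidth of an interacting system typically grows with its size.
Locality lets us replace it by an effective bandwidth that does not.
Let $H=\sum_Xh_X$ act on any number of qubits.
Assume that each $h_X$ is Hermitian and acts on a set $X$ of at most $\ell$ qubits,
and that $\sum_{X\ni i}\|h_X\|\le g$ for every qubit $i$.
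No lattice geometry is needed. Put $\lambda=2g\ell$.

\begin{theorem}[Size-independent reconstruction]
\label{thm:local}
Suppose that $(\beta_1\cdots\beta_m)^{1/m}\ge\bar b>0$.
Run the estimator with $a=1$ and
\begin{equation}
r=\Bigl\lceil4m\ln\frac{66\lambda m}{\bar b}+2\ln\frac{152}{\eps}\Bigr\rceil,\qquad\Lambda=e\lambda r,
\label{eq:localr}
\end{equation}
whether or not $[-\Lambda,\Lambda]$ contains $\supp\mu$.
It uses $9r$ sample times, all shorter than $6/\lambda$,
and it is $\eps$-accurate with probability at least $1-\eta$ using
\begin{equation}
\Ntot=O\Bigl(m\Bigl(\frac{17\lambda r}{\bar b}\Bigr)^{4m}\frac{1}{\eps^2}\ln\frac1\eta\Bigr).
\label{eq:local}
\end{equation}
\end{theorem}

Appendix~\ref{app:local} contains the proof.
The system size appears nowhere, and the window is independent of $m$ and $\eps$ as well.
Under the linear growth $\beta_n\ge\alpha n$ proposed for chaotic systems~\cite{parker},
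one can take $\bar b=\alpha m/e$.
The bound becomes $A^m[1+m^{-1}\ln(1/\eps)]^{4m}\eps^{-2}\ln(1/\eta)$,
with $A$ depending only on $\lambda/\alpha$.

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with related methods}

Table~\ref{tab:compare} compares our guarantees with those of Ref.~\cite{qkl}, the closest earlier work.
The access model, the target, and the route through the spectral measure are due to that paper.

\begin{table}[ht]
\centering\small
\caption{Guarantees for QKL at constant failure probability.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
& Ref.~\cite{qkl} & This work\\
\midrule
Noiseless samples & $2|\supp\mu|$, exact & $O(m+\ln(\kappa/\eps))$, precision $\eps$\\
Error bounded under shot noise & lines of a resolved measure & $\beta_1,\dots,\beta_m$ of any $H$\\
Shots & $\widetilde O(\Lambda^3q^{-3}p_{\min}^{-2}\eps^{-2})$ & $O(m\ln(2m)\,\kappa^2\eps^{-2})$\\
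Worst-case optimality & in $\eps$, at fixed window & in $m$ and $\eps$, any window\\
Nyquist condition & required & not required for local $H$\\
\bottomrule
\end{tabular}
\end{table}

The sensitivity of recurrence coefficients to modified moments is a classical subject~\cite{gautschi,fischer}.
Chen and Trogdon~\cite{chentrogdon} use the supremum norm of the orthonormal polynomials
to control rounding errors in the Lanczos algorithm,
and Ref.~\cite{beckermann} compares Christoffel functions through modified moment matrices.
That a quantity like $\kappa$ measures stability is therefore not new.
Our contribution is its sharp translation into a number of probe shots, with matching lower bounds.

Smooth spectral averages can be estimated without gaps from time series~\cite{somma},
and noisy moments determine a measure in Wasserstein distance~\cite{musco}.
For local Hamiltonians, short-time interpolation~\cite{franca} estimates derivatives
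at a cost independent of the system size,
which offers another route to size independence at fixed $m$.
None of these works treats Jacobi coefficients or the dependence on their depth.
Reference~\cite{shen} uses its clock to save a factor linear in the number of time points.
Theorem~\ref{thm:sharp} shows that for Jacobi coefficients the saving in shots is exponential in $m$,
and that no other control of the probe does better.
Finally, error growth along a probed chain was studied in Ref.~\cite{ghosh}
for one reconstruction scheme under model mismatch.
Our lower bound concerns shot noise and covers every free protocol,
including that of Ref.~\cite{difranco}.

\subsection{Scope of the reconstruction}

We recover the leading coefficients to any prescribed precision, but not the individual lines.
The bounds match up to constants over the class $\mathcal C_m(\Lambda,b)$.
At a given Hamiltonian they match only up to a polynomial in $m$ and the factor $R$,
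and the competitor $H'$ of Theorem~\ref{thm:instance} need not be local.
The resource counted is the number of bath preparations.
Our free protocols use short windows,
whereas the controlled protocol behind Eq.~\eqref{eq:controlled}
uses evolution times exponential in $m$, which we have not optimized.

\subsection{Open directions}

For local Hamiltonians with $\bar b/\lambda$ fixed and small, and at fixed small $\eps$,
Theorem~\ref{thm:local} gives $e^{O(m\ln m)}$ shots,
while the XX chains of Theorem~\ref{thm:sharp} force $e^{\Omega(m)}$ for free protocols.
We do not know which is the true order.
It is also open whether the powers of $m$ in Theorem~\ref{thm:instance} can be removed
by a finer condition number.

\section{Conclusion}
\label{sec:conclusion}

Learning the operator Krylov Jacobi matrix does not require resolving the spectrum.
A smoothly truncated cosine transform of the probe data, followed by the Stieltjes procedure,
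recovers the first $m$ coefficients at a cost set by those coefficients and the bandwidth.
In the worst case no free protocol improves on this cost by more than a constant factor.
For local Hamiltonians the same estimator works at every system size within a fixed window.

\appendix

\section{Stability of the Estimator and the Proof of Theorem~\ref{thm:main}}
\label{app:main}

All appendices use units with $\Lambda=1$, and $\|f\|_\infty$ is the maximum of $\|f\|$ on $[-1,1]$.

\subsection{Reduction to a Gram matrix}

\begin{lemma}[Comparison of quadratic forms]
\label{lem:compare}
Let $\nu,\nu'$ be real measures of compact support,
with $\int p^2d\nu>0$ for all nonzero real polynomials $p$ of degree at most $m$.
If $|\int p^2d(\nu'-\nu)|\le(\eps/2)\int p^2d\nu$ for all such $p$,
then the coefficients~\eqref{eq:var} of $\nu'$ are defined,
and $|\ln(\beta_n'/\beta_n)|\le\eps$ for $1\le n\le m$.
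\end{lemma}
\begin{proof}
Minimizing over monic polynomials gives $|h_n'/h_n-1|\le\eps/2$ for $0\le n\le m$.
Hence $|\ln(\beta_n'/\beta_n)|\le\mathrm{artanh}(\eps/2)\le\eps$.
\end{proof}

Let $\Pi(z)$ be the matrix with entries $\pi_j(z)\pi_k(z)$ for even $j+k$ and zero otherwise,
where $0\le j,k\le m$. We measure it in the Frobenius norm.
It is an even polynomial of degree $2m$, and $\|\Pi(z)\|\le\kappa_m(z)$ for all complex $z$.
Its integral against an even measure is the Gram matrix of the $\pi_n$, so $\int\Pi\,d\mu=\id$.
By Lemma~\ref{lem:compare}, an even measure $\hat\mu$ gives an $\eps$-accurate estimate whenever
\begin{equation}
\Bigl\|\int\Pi\,d(\hat\mu-\mu)\Bigr\|\le\frac\eps2 .
\label{eq:goal}
\end{equation}

\subsection{Error of the linear stage}

Let $f$ be an even polynomial with coefficients in a real Euclidean space.
Let $F$ be the $4$-periodic function equal to $\chi f$ on $[-2,2]$. Define
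\begin{equation}
B=\max_{\mathrm{dist}(z,[-1,1])\le2a}\|f(z)\|,\qquad
V=\int_{-2}^2\Bigl(m\|F\|^2+\frac1m\|F'\|^2\Bigr)d\omega,
\end{equation}
where $z$ is complex.

\begin{proposition}[Error of a polynomial average]
\label{prop:linear}
Let $\mu$ be any even probability measure on $\mathbb R$.
Suppose the shots at $t_k$ are independent signs with means within $\xi$ of $C(t_k)$.
With probability at least $1-\eta$,
\begin{equation}
\Bigl\|\int f\,d\hat\mu-\int F\,d\mu\Bigr\|
\le\frac{36B}{a}e^{-r}+\xi\sqrt V+2\sqrt{\frac{V\ln(1/\eta)}{S}} .
\label{eq:linear}
\end{equation}
For noiseless data only the first term is present.
If $\supp\mu\subset[-1,1]$, then $\int F\,d\mu=\int f\,d\mu$.
\end{proposition}

\begin{proof}
The cutoff~\eqref{eq:muhat} is the standard convolution of boxes~\cite{hormander}.
It belongs to $C^r$ and takes values in $[0,1]$.
The derivative of $u_h$ is a measure of total variation $2/h$.
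Hence $|\chi'|\le2/a$, and $|\chi^{(j)}|\le(4r/a)^j$ for $j\le r$.
On the support of $\chi$, Cauchy's estimate gives $\|f^{(j)}\|\le j!\,B/a^j$.
The Leibniz rule yields
\begin{equation}
\|F'\|\le3B/a,\qquad\|F^{(r)}\|\le(5r/a)^rB .
\label{eq:deriv}
\end{equation}
Let $F_k=\frac14\int_{-2}^2F(\omega)\cos(\omega t_k)\,d\omega$.
Then $F(\omega)=\sum_{k\in\mathbb Z}F_k\cos(\omega t_k)$, and
\[
\int F\,d\mu=\sum_{k\in\mathbb Z}F_k\,C(t_k),\qquad
\int f\,d\hat\mu=\sum_{|k|\le K}F_k\,\hat c_k .
\]

\emph{Truncation.}
Integrating by parts $r$ times gives $\|F_k\|\le B\,(10r/(\pi a|k|))^r$.
Since $K\ge9r/a$ and $10/(9\pi)<1/e$, comparison with an integral gives
\[
\sum_{|k|>K}\|F_k\|\le2Be^{-r}\frac{9r}{a(r-1)}\le\frac{36B}{a}e^{-r}.
\]

\emph{Bias.}
Parseval's identity gives $\sum_{k}\|F_k\|^2=\frac14\int_{-2}^2\|F\|^2$
and $\sum_kk^2\|F_k\|^2=\pi^{-2}\int_{-2}^2\|F'\|^2$. Therefore
\begin{equation}
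\sum_{k\ge1}\frac{m^2+k^2}{m}\|F_k\|^2\le\frac V8 .
\label{eq:parseval}
\end{equation}
As $\sum_{k\ge1}m/(m^2+k^2)\le\pi/2$, the Cauchy--Schwarz inequality bounds the bias by
$2\xi\sum_{k\ge1}\|F_k\|\le\xi\sqrt V$.

\emph{Shot noise.}
Put $Z=2\sum_{k=1}^KF_k(\hat c_k-\mathbb E\hat c_k)$ and $v^2=4\sum_{k=1}^K\|F_k\|^2/M_k$.
Independence gives $\mathbb E\|Z\|^2\le v^2$, and Eq.~\eqref{eq:parseval} gives $v^2\le V/(2S)$.
Changing one shot at $t_k$ changes $\|Z\|$ by at most $4\|F_k\|/M_k$.
The squares of these bounds, summed over all shots, equal $4v^2$.
McDiarmid's inequality~\cite{mcdiarmid} thus gives $P[\|Z\|>v+y]\le e^{-y^2/(2v^2)}$.
Take $y=v\sqrt{2\ln(1/\eta)}$ and use $\ln(1/\eta)\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We use three classical inequalities for a polynomial $f$ of degree at most $d$~\cite{borwein}.
On $(-1,1)$ one has $\|f'(x)\|\le d^2\|f\|_\infty$ (Markov)
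and $\|f'(x)\|\le d\|f\|_\infty/\sqrt{1-x^2}$ (Bernstein).
If $|z-1|+|z+1|\le2\cosh y$ with $y\ge0$, then $\|f(z)\|\le e^{dy}\|f\|_\infty$.
The vector-valued forms follow by taking inner products with unit vectors.
Since $1+2a\le\cosh(2\sqrt a)$, the last inequality gives, for $d=2m$,
\begin{equation}
B\le e^{4m\sqrt a}\,\|f\|_\infty .
\label{eq:B}
\end{equation}

\paragraph{Part (i), noiseless data.}
Take $f=\Pi$, $a=1$, and $r=\lceil4m+\ln(72\kappa/\eps)\rceil$.
The first term of Eq.~\eqref{eq:linear} is at most $36\kappa e^{4m-r}\le\eps/2$,
so Eq.~\eqref{eq:goal} holds.

\paragraph{Part (ii), finite shots.}
Take $a=1/(16m^2)$, and let $f$ be even, of degree at most $2m$, with $\|f\|_\infty=1$.
Then $B\le e$ by Eq.~\eqref{eq:B}, and $\int_{-2}^2\|F\|^2\le4e^2$.
By Eq.~\eqref{eq:deriv}, the margins $1\le|\omega|\le1+a$ contribute at most $18e^2/a$ to $\int\|F'\|^2$.
The band contributes at most
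\[
2\int_0^1\min\Bigl\{16m^4,\frac{4m^2}{1-x}\Bigr\}dx=8m^2\bigl(1+\ln(4m^2)\bigr).
\]
Hence $V\le V_m:=A_0\,m\ln(2m)$ for a universal $A_0$.
For $0<\delta\le1$ choose
\[
r=\lceil\ln(4700\,m^2/\delta)\rceil,\qquad S=36V_m\delta^{-2}\ln(1/\eta),
\]
and suppose $\xi\le\delta/(3\sqrt{V_m})$.
Each term of Eq.~\eqref{eq:linear} is then at most $\delta/3$.
By homogeneity, each fixed even $f$ of degree at most $2m$ satisfies
\begin{equation}
\Bigl\|\int f\,d(\hat\mu-\mu)\Bigr\|\le\delta\,\|f\|_\infty
\quad\text{with probability at least }1-\eta .
\label{eq:delta}
\end{equation}
Taking $f=\Pi$ and $\delta=\eps/(2\kappa)$ gives Eq.~\eqref{eq:goal}.
Because $\kappa\ge m+1$, we have $K=O(m^2\ln(\kappa/\eps))=O(S)$, and Eq.~\eqref{eq:main} follows.

\paragraph{Part (iii), unknown condition number.}
The two arguments above use only $\|\Pi\|_\infty\le\kappa$ and $\kappa\ge m+1$,
so any upper bound on $\kappa$ serves.
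For the stopping rule, apply Eq.~\eqref{eq:delta} to the vector of Chebyshev polynomials
$f=(T_0,T_2,\dots,T_{2m})$, which has $\|f\|_\infty=\sqrt{m+1}$.
The Chebyshev coefficients of a real polynomial $Q$ have Euclidean norm at most $\sqrt2\|Q\|_\infty$,
and odd terms integrate to zero.
Thus, on a single event,
\[
\Bigl|\int p^2d(\hat\mu-\mu)\Bigr|\le\sqrt{2(m+1)}\,\delta\,\|p\|_\infty^2
\quad\text{for all real $p$ of degree at most $m$}.
\]
In round $j=1,2,\dots$ take fresh data with $\sqrt{2(m+1)}\,\delta=2^{-j}$
and failure probability $\eta/(2j^2)$.
All these events hold together with probability at least $1-\eta$, and we assume that they do.
Let $\hat\kappa$ be given by Eq.~\eqref{eq:kappa} for the orthonormal polynomials of $\hat\mu$.
Stop once the second stage succeeds and $2^{-j}\hat\kappa\le\eps/2$.

By the Cauchy--Schwarz inequality, $\kappa$ is the maximum of $\|p\|_\infty^2/\int p^2d\mu$
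over nonzero $p$ of degree at most $m$, and likewise for $\hat\kappa$.
On stopping, Lemma~\ref{lem:compare} therefore applies with $\nu=\hat\mu$ and $\nu'=\mu$,
so the output is $\eps$-accurate.
If $2^{-j}\kappa\le\eps/4$, then $\int p^2d\hat\mu\ge\frac34\int p^2d\mu$.
This gives $\hat\kappa\le4\kappa/3$, and the rule stops.
There are thus at most $\lceil\log_2(4\kappa/\eps)\rceil$ rounds.
Round $j$ costs $O(m^2\ln(2m)\,4^j\ln(2j^2/\eta))$ shots, and summing proves the claim. \qed

\section{Addition of a Faint Line and the Proof of Theorem~\ref{thm:instance}}
\label{app:instance}

\subsection{Preliminaries}
\label{app:prelim}

For $0\le x\le1$ and $s\ge0$ put
\begin{equation}
\mu_s=\frac{1}{1+s}\Bigl(\mu+\frac s2(\delta_x+\delta_{-x})\Bigr).
\label{eq:mus}
\end{equation}

\paragraph{Coefficients.}
The effect of adding point masses is classical~\cite{uvarov}.
Let $\Sigma_n=\pi_n(x)^2+\pi_{n-2}(x)^2+\cdots$, with $\Sigma_{-1}=\Sigma_{-2}=0$.
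The Gram matrix of $\pi_0,\dots,\pi_n$ under $(1+s)\mu_s$
is a rank-one perturbation of the identity in each parity block.
Its determinant is $(1+s\Sigma_n)(1+s\Sigma_{n-1})$.
The ratio of consecutive determinants is the factor $\varrho_n$ by which $h_n$ changes, so
\begin{equation}
\frac{\beta_n(s)^2}{\beta_n^2}=\frac{\varrho_n}{\varrho_{n-1}},\qquad
\varrho_n=\frac{1+s\Sigma_n}{1+s\Sigma_{n-2}},\qquad
\prod_{n=0}^m\varrho_n\ge1+s\,\kappa_m(x).
\label{eq:uvarov}
\end{equation}
Here $\beta_n(s)$ are the coefficients of $\mu_s$.

\paragraph{Realization.}
Let $s=k'/(k\,d_b)$ with positive integers $k,k'$,
and let $\sigma'$ be a probe Pauli operator anticommuting with $\sigma$.
With the bath $(\mathbb C^{d_b}\otimes\mathbb C^k)\oplus\mathbb C^{k'}$, put
\begin{equation}
H_s=(H\otimes\id_k)\oplus\Bigl(\frac x2\,\sigma'\otimes\id_{k'}\Bigr).
\label{eq:Hs}
\end{equation}
Its spectral measure is $\mu_s$.
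No operation on the probe or the ancillas connects the two blocks.
Each shot of any protocol therefore runs under $H$ with probability $1/(1+s)$,
and under $x\sigma'/2$ otherwise, independently of earlier shots.

\paragraph{Signal.}
Both $\cos(xt)$ and $C(t)$ lie in $[\max\{-1,1-t^2/2\},1]$.
The autocorrelation $C_s$ of $\mu_s$ thus obeys $|C_s(t)-C(t)|\le2s\min\{1,t^2\}$.
Bounding relative entropy by the $\chi^2$ divergence,
signs with means $C_s(t)$ and $C(t)$ have relative entropy at most
\begin{equation}
\frac{(C_s(t)-C(t))^2}{1-C(t)^2}\le4Rs^2\qquad(0<t\le T).
\label{eq:kl}
\end{equation}

\paragraph{Testing.}
Suppose that $n$ adaptively chosen coins distinguish two hypotheses with both error probabilities at most $\eta$,
and that each coin has relative entropy at most $D$ between them.
The chain rule and data processing give the standard two-point bound~\cite{tsybakov}
\begin{equation}
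nD\ge(1-2\eta)\ln\frac{1-\eta}{\eta}\ge\frac16\ln\frac1\eta .
\label{eq:test}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:instance}}

Put $s=20m(m+1)\eps/\kappa$, so that $s\kappa\le1$.
We claim that, for a suitable $x$, some $n\le m$ has $|\ln(\beta_n(s)/\beta_n)|>2\eps$.

If $\kappa\ge4(m+1)$, choose $x$ with $\kappa_m(x)=\kappa$.
Were the claim false, Eq.~\eqref{eq:uvarov} and $\varrho_0=1+s$ would give $\ln\varrho_n\le s+4n\eps$. Then
\[
\ln(1+s\kappa)\le(m+1)s+2m(m+1)\eps\le\Bigl(\frac14+\frac1{10}\Bigr)s\kappa ,
\]
contradicting $\ln(1+y)\ge y\ln2$ on $[0,1]$.
If $\kappa<4(m+1)$, then $s>5\eps$, and we choose $x=0$.
Now $\beta_1^2/\beta_1(s)^2=1+s>e^{4\eps}$, since $\eps\le1/40$.
This proves the claim.

By continuity we may decrease $s$ slightly to a rational number. Let $H'=H_s$.
Since $\mu_s\ge\mu/2$, its condition number is at most $2\kappa$.
No output is $\eps$-accurate for both $H$ and $H'$.
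Under $H'$, all shots fall in the first block with probability $(1+s)^{-\Ntot}$.
Hence $\eta\ge(1+s)^{-\Ntot}(1-\eta)$, which gives Eq.~\eqref{eq:low1}.
For autocorrelation shots, Eqs.~\eqref{eq:kl} and~\eqref{eq:test} give Eq.~\eqref{eq:low2}. \qed

\section{Growth of the Orthonormal Polynomials and the Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

\subsection{A uniform envelope}

\begin{lemma}[Envelope of the inverse Christoffel function]
\label{lem:envelope}
Let $\supp\mu\subset[-1,1]$ and $\beta_1,\dots,\beta_m\ge b=1/(2\cosh\gamma)$.
There is $c_\gamma>0$ such that, for $x\in[-1,1]$ and complex $z$ with $|z-x|\le2/m$,
\begin{equation}
\kappa_m(z)\lesssim_\gamma\exp\bigl[2\gamma m-c_\gamma m(1-|x|)\bigr].
\label{eq:envelope}
\end{equation}
\end{lemma}

The first two steps of the proof recall the chain-sequence parametrization~\cite{chihara}
and a real form of the associated Szeg\H{o} recursion~\cite{delsarte}.

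\paragraph{Step (i), parametrization.}
The monic orthogonal polynomials are $P_n(z)=\det(z-J_n)$.
The spectrum of $J_{m+1}$ lies in $[-1,1]$.
By strict interlacing, $P_n(1)>0$ for $n\le m$, while $P_{m+1}(1)\ge0$.
Put $\zeta_n=1-P_{n+1}(1)/P_n(1)$ for $0\le n\le m$.
Then $\zeta_0=0$, and the recurrence $P_{n+1}=zP_n-\beta_n^2P_{n-1}$ gives
\[
\beta_n^2=(1-\zeta_{n-1})\,\zeta_n\qquad(1\le n\le m).
\]
Both factors lie in $(0,1]$, so both are at least $b^2$.
For $1\le n<m$ define $\theta_n$ by
\[
\zeta_n=\frac{e^{-\theta_n}}{2\cosh\theta_n},\qquad1-\zeta_n=\frac{e^{\theta_n}}{2\cosh\theta_n}.
\]
Then $|\theta_n|\le\ln(1/b)$. For $1\le j\le m-2$, the hypothesis $\beta_{j+1}\ge b$ becomes
\begin{equation}
\cosh\theta_j\cosh\theta_{j+1}\le e^{\theta_j-\theta_{j+1}}\cosh^2\gamma .
\label{eq:constraint}
\end{equation}

\paragraph{Step (ii), transfer matrices.}
Choose $w$ with $w^2=1-z^2$, and put
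\[
U=\begin{pmatrix}z&-w\\w&z\end{pmatrix},\qquad
A_n=\begin{pmatrix}e^{\theta_n}&0\\0&e^{-\theta_n}\end{pmatrix},\qquad
\begin{pmatrix}\phi_n\\\psi_n\end{pmatrix}=UA_{n-1}U\cdots A_1U\begin{pmatrix}1\\0\end{pmatrix}.
\]
We claim that $\phi_n=\sqrt{\zeta_n}\,\pi_n(z)$ for $1\le n\le m$.
For $n=1$ both sides equal $z$.
The definition and $U^{-1}=U^{\mathrm T}$ give
\[
\phi_{n+1}=ze^{\theta_n}\phi_n-we^{-\theta_n}\psi_n,\qquad
e^{\theta_{n-1}}\phi_{n-1}=z\phi_n+w\psi_n ,
\]
where $e^{\theta_0}\phi_0$ stands for $1$.
Eliminating $\psi_n$ yields
$\phi_{n+1}+e^{-\theta_n}e^{\theta_{n-1}}\phi_{n-1}=2z\cosh\theta_n\,\phi_n$.
After multiplication by $\sqrt{1-\zeta_n}$, this is Eq.~\eqref{eq:rec} for $\phi_n/\sqrt{\zeta_n}$,
which proves the claim.

Group the product into bond matrices $W_j=A_{j+1}^{1/2}UA_j^{1/2}$.
The factors left at the two ends are bounded in terms of $\gamma$, because $|z|\le3$.
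In the operator norm,
\begin{equation}
|\pi_n(z)|^2\lesssim_\gamma\prod_{j=1}^{n-2}\|W_j\|^2\qquad(0\le n\le m).
\label{eq:product}
\end{equation}

\paragraph{Step (iii), a single bond.}
Fix $j$, and write $\theta=\theta_j$, $\theta'=\theta_{j+1}$, $u=\theta-\theta'$, and
$\Gamma=2\gamma+u\coth\gamma$.
Strict convexity gives
\begin{equation}
\ln\cosh y\ge\ln\cosh\gamma+(|y|-\gamma)\tanh\gamma ,
\label{eq:tangent}
\end{equation}
with equality only for $|y|=\gamma$.
Applying this to $\theta$ and $\theta'$ in Eq.~\eqref{eq:constraint}, we obtain
\begin{equation}
|\theta+\theta'|\le|\theta|+|\theta'|\le\Gamma .
\label{eq:sum}
\end{equation}

The difference $u$ obeys a strictly better bound.
Put $u_0=\ln(2\cosh\gamma-1)>0$ and $c_1=2\gamma-(1+\coth\gamma)u_0$.
Since $\cosh(u_0/2)=e^{-u_0/2}\cosh\gamma$,
Eq.~\eqref{eq:tangent} is strict at $y=u_0/2$, where it states that $c_1>0$.
If $u\ge0$, then $\Gamma-|u|\ge2\gamma\ge c_1$.
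If $u<0$, insert $\cosh\theta\cosh\theta'\ge\cosh^2(u/2)$ into Eq.~\eqref{eq:constraint}.
This gives $(1+e^{|u|})/2\le\cosh\gamma$, that is, $|u|\le u_0$.
In both cases,
\begin{equation}
|u|+c_1\le\Gamma,\qquad\text{hence}\qquad\cosh u\le\frac{\cosh\Gamma}{\cosh c_1}.
\label{eq:diff}
\end{equation}

Since $\det W_j=1$, the singular values of $W_j$ are $e^{\pm v/2}$ for some $v\ge0$.
Computing its Frobenius norm gives
\[
\cosh v=|z|^2\cosh(\theta+\theta')+|1-z^2|\cosh u .
\]
Put $c_2=1-1/\cosh c_1>0$.
Equations~\eqref{eq:sum} and~\eqref{eq:diff}, together with $|z^2-x^2|\le8/m$, imply
\[
\ln\frac{\cosh v}{\cosh\Gamma}\le\frac{\cosh v}{\cosh\Gamma}-1\le-c_2(1-x^2)+\frac{16}{m}.
\]
The left side is at least $v-\Gamma$ if $v\le\Gamma$.
If $v>\Gamma$, it is at least $(v-\Gamma)\tanh c_1$, because $\Gamma\ge c_1$.
Either way,
\begin{equation}
\ln\|W_j\|^2=v\le2\gamma+(\theta_j-\theta_{j+1})\coth\gamma-c_2(1-x^2)+\frac{16\coth c_1}{m}.
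\label{eq:bond}
\end{equation}

\paragraph{Step (iv), summation.}
Insert Eq.~\eqref{eq:bond} into Eq.~\eqref{eq:product}.
The differences $\theta_j-\theta_{j+1}$ telescope to at most $2\ln(1/b)$,
and the last terms add up to at most $16\coth c_1$.
With $c_\gamma=\min\{c_2,\gamma\}$ and $1-x^2\ge1-|x|$, we find
\begin{equation}
|\pi_n(z)|^2\lesssim_\gamma\exp\bigl[n\bigl(2\gamma-c_\gamma(1-|x|)\bigr)\bigr]\qquad(0\le n\le m).
\label{eq:single}
\end{equation}
The growth rate is at least $\gamma$, so the geometric sum over $n$ proves the lemma. \qed

\subsection{Upper bounds}

\paragraph{Free protocols.}
Apply Proposition~\ref{prop:linear} with $f=\Pi$ and $a=1/m$.
Lemma~\ref{lem:envelope} gives $B\lesssim_\gamma e^{2\gamma m}$.
For $|\omega|\le1+a$, let $x$ be the nearest point of $[-1,1]$.
Equation~\eqref{eq:envelope} holds on the disk of radius $1/m$ about $\omega$.
Cauchy's estimate and $|\chi'|\le2m$ give
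\[
\|F(\omega)\|+\frac1m\|F'(\omega)\|\lesssim_\gamma e^{2\gamma m-c_\gamma m(1-|x|)} .
\]
Consequently,
\[
V\lesssim_\gamma m\,e^{4\gamma m}\Bigl(\frac1m+\int_0^1e^{-2c_\gamma m(1-x)}dx\Bigr)
\lesssim_\gamma e^{4\gamma m}.
\]
Equation~\eqref{eq:goal} now holds with probability at least $1-\eta$ for suitable
$r=O_\gamma(m+\ln(1/\eps))$ and $S=O_\gamma(e^{4\gamma m}\eps^{-2}\ln(1/\eta))$.
The additional $K=9rm$ shots do not change this order.

\paragraph{Controlled protocols.}
We use the circuit of Ref.~\cite{shen}.
Prepare the probe maximally mixed and a clock in the state $L^{-1/2}\sum_{k=0}^{L-1}|k\rangle$.
At each time $t_k$, apply $\sigma$ to the probe if the clock reads $k$.
Up to a common unitary, branch $k$ applies $e^{iHt_k}\sigma e^{-iHt_k}$.
The reduced state of the clock therefore has entries
\[
\frac{C(t_j-t_k)}{L}=\int\frac{e^{i\omega t_j}e^{-i\omega t_k}}{L}\,d\mu(\omega).
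\]
It is a mixture of phase states with $\omega$ drawn from $\mu$.
Measure in the Fourier basis and clip the resulting frequency to $[-1,1]$, obtaining $\tilde\omega$.
A grid frequency at distance $y$ from $\omega$ modulo $4$ has probability at most $\min\{1,4/(Ly)^2\}$.
Thus $\mathbb E|\tilde\omega-\omega|=O(\ln L/L)$, uniformly in $\mu$.

Let $\hat\mu$ be the symmetrized empirical measure of $n$ such outcomes.
Markov's polynomial inequality gives $\|\Pi'\|_\infty\le4m^2\kappa$, so
\[
\mathbb E\Bigl\|\int\Pi\,d(\hat\mu-\mu)\Bigr\|
\le\Bigl(\frac1n\int\kappa_m^2\,d\mu\Bigr)^{1/2}+O\Bigl(\frac{m^2\kappa\ln L}{L}\Bigr).
\]
Orthonormality and Eq.~\eqref{eq:single} give
\[
\int\kappa_m^2\,d\mu=\sum_{j,k\le m}\int\pi_j^2\pi_k^2\,d\mu
\le\sum_{j,k\le m}\|\pi_{\min(j,k)}\|_\infty^2\lesssim_\gamma e^{2\gamma m}.
\]
Take $n=O_\gamma(e^{2\gamma m}/\eps^2)$ and $L$ large in terms of $m$, $\gamma$, and $\eps$,
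so that the expectation is at most $\eps/8$.
Then Eq.~\eqref{eq:goal} holds with probability at least $3/4$.
Repeat $O(\ln(1/\eta))$ times, assigning arbitrary values to failed runs.
With probability at least $1-\eta$, a majority of the runs are $\eps$-accurate,
and then so is their coordinatewise median.

\subsection{Lower bounds}

\paragraph{The hard family.}
Let $\mu^L$ be the spectral measure of the uniform Jacobi matrix with $L>m$ sites and hopping $b$.
Let $\mu^L_s$ be its perturbation~\eqref{eq:mus} with $x=1$.
For $n\le m$, the polynomials of $\mu^L$ satisfy $\pi_n(1)=\sinh((n+1)\gamma)/\sinh\gamma$.
Hence $\pi_n(1)\ge e^\gamma\pi_{n-1}(1)$ and $\kappa_m(1)\lesssim_\gamma e^{2\gamma m}$.
By Eq.~\eqref{eq:uvarov}, $\beta_1(s),\dots,\beta_m(s)$ do not depend on $L$.

Put $s_*=(e^{\gamma/2}-1)/\kappa_m(1)=\Omega_\gamma(e^{-2\gamma m})$. For $0\le s\le s_*$,
\[
\frac{d}{ds}\ln\varrho_n=\frac{\pi_n(1)^2}{(1+s\Sigma_n)(1+s\Sigma_{n-2})}
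\in\bigl[e^{-\gamma}\pi_n(1)^2,\ \pi_n(1)^2\bigr].
\]
It follows that
\begin{equation}
\frac{d}{ds}\ln\beta_n(s)^2\ge(e^{-\gamma}-e^{-2\gamma})\,e^{2\gamma n}>0\qquad(1\le n\le m).
\label{eq:monotone}
\end{equation}
Every Hamiltonian with measure $\mu_s^L$, $0\le s\le s_*$, therefore belongs to $\mathcal C_m(1,b)$.
Put
\[
\Delta=\frac{5\eps\,e^{-2\gamma m}}{e^{-\gamma}-e^{-2\gamma}},
\]
and choose $\eps_\gamma$ so that $\Delta\le s_*/4$ for all $m$ whenever $\eps\le\eps_\gamma$.
By Eq.~\eqref{eq:monotone}, two values of $s$ in $[0,s_*]$ that differ by at least $\Delta$
have values of $\ln\beta_m(s)$ more than $2\eps$ apart.
An $\eps$-accurate protocol distinguishes them.

\paragraph{XX chains.}
An even probability measure with finite support is the spectral measure
of a finite Jacobi matrix $J$ with zero diagonal.
Using its hoppings, put
\[
H=\frac12\sum_{n\ge1}\beta_n\,(X_{n-1}X_n+Y_{n-1}Y_n),\qquad\sigma=X_0 .
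\]
The Jordan--Wigner fermions evolve as $c_0(t)=\sum_n(e^{-iJt})_{0n}\,c_n$,
where $(e^{-iJt})_{00}=C(t)$ is the cosine transform of the given measure.
The normalized trace over the bath annihilates $c_n$ for $n\ge1$.
It also annihilates $c_j^\dagger c_k-\delta_{jk}/2$ unless $j=k=0$.
Free evolution thus multiplies the Bloch components of the probe by $(C(t),C(t),C(t)^2)$.
In particular, $X_0$ has the given spectral measure.

This channel is the composition of $\rho\mapsto\frac{1+C}{2}\rho+\frac{1-C}{2}X\rho X$
with the same map for $Y$.
Every free shot, whatever its preparation and measurement,
can therefore be simulated from two independent signs with mean $C(t)$.

\paragraph{Free protocols.}
For each $L$, a successful protocol distinguishes the chains of $\mu_0^L$ and $\mu_\Delta^L$
from $2\Ntot$ signs, with errors at most $\eta$, by a rule that does not depend on $L$.
As $L\to\infty$, $\mu^L$ converges weakly to the semicircle law on $[-2b,2b]$,
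so the means of the signs converge at every $t$.
By bounded convergence, applied to each of the finitely many adaptive steps,
the rule also distinguishes the limiting signs with errors at most $\eta$.

For the semicircle law, $1-C(t)^2\sim b^2t^2$ as $t\to0$,
$|C(t)|<1$ for $t>0$, and $C(t)\to0$ as $t\to\infty$.
Hence $R$ is finite even for $T=\infty$, and depends only on $\gamma$.
Equations~\eqref{eq:kl} and~\eqref{eq:test} give $8R\Delta^2\Ntot\ge\frac16\ln(1/\eta)$.
This is the lower bound in Eq.~\eqref{eq:free}.

\paragraph{Controlled protocols.}
Let $H$ be the chain of $\mu^{m+1}$.
Choose rational numbers $s\in[s_*/4,s_*/2]$ and $s'\in[s+\Delta,s+2\Delta]$,
and compare the Hamiltonians $H_s$ and $H_{s'}$ of Eq.~\eqref{eq:Hs}.
Given the block in which each shot falls, the experiment has the same law under both.
It can thus be simulated from $\Ntot$ coins with success probability $s/(1+s)$ or $s'/(1+s')$.
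Their relative entropy is at most their $\chi^2$ divergence,
\[
\frac{(s'-s)^2}{s(1+s')^2}\le\frac{16\Delta^2}{s_*}\lesssim_\gamma\eps^2e^{-2\gamma m}.
\]
Equation~\eqref{eq:test} gives the lower bound in Eq.~\eqref{eq:controlled}
and completes the proof of Theorem~\ref{thm:sharp}. \qed

\section{Locality and the Proof of Theorem~\ref{thm:local}}
\label{app:local}

\paragraph{Growth bound.}
Linear bounds of the following kind are well known~\cite{parker}.
We derive the form needed here.
Let $\mathcal P_X$ project onto the span of the Pauli strings that act nontrivially on $X$.
The Hermitian map $[h_X,\cdot\,]$ has norm at most $2\|h_X\|$ and vanishes on the kernel of $\mathcal P_X$.
If $A$ is a combination of strings of weight at most $w$, then
\[
|(A|\mathcal LA)|\le2\sum_X\|h_X\|\,(A|\mathcal P_XA)\le2gw\,(A|A).
\]
For $n\ge1$, the operators $\sigma,\mathcal L\sigma,\dots,\mathcal L^n\sigma$
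have weight at most $1+n(\ell-1)\le n\ell$.
The compression of $\mathcal L$ to that space of operators has norm at most $\lambda n$. Therefore
\begin{equation}
\|J_{m+1}\|\le\lambda m,\qquad
\int\omega^{2r}d\mu=(\mathcal L^r\sigma|\mathcal L^r\sigma)\le(\lambda r)^{2r}.
\label{eq:growth}
\end{equation}
In particular $\bar b\le\lambda m$, so $r\ge m$ by Eq.~\eqref{eq:localr}.

\paragraph{Polynomial bound.}
Use units with $\Lambda=e\lambda r=1$.
By Eq.~\eqref{eq:growth}, for $n\le m$ the zeros of $\pi_n$ lie in $[-1,1]$ and $\beta_n\le1$.
Thus
\[
|\pi_n(z)|\le\frac{(1+|z|)^n}{\beta_1\cdots\beta_n}\le\Bigl(\frac{1+|z|}{\bar b}\Bigr)^m .
\]
Put $B_0=(6\Lambda/\bar b)^{2m}$.
Since $m+1\le(3/2)^{2m}$, we have $\kappa_m(z)\le B_0$ for $|z|\le3$,
and $\kappa_m(\omega)\le B_0\,\omega^{2r}$ for real $|\omega|\ge1$.
For $f=\Pi$ and $a=1$ this gives $B\le B_0$ and, by Eq.~\eqref{eq:deriv}, $V\le40mB_0^2$.

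\paragraph{Aliasing and total error.}
The functions $F$ and $\Pi$ agree on $[-1,1]$, and $\|F\|\le B_0$ everywhere. Hence
\[
\Bigl\|\int(F-\Pi)\,d\mu\Bigr\|\le2B_0\int\omega^{2r}d\mu\le2B_0e^{-2r}.
\]
Proposition~\ref{prop:linear} now gives, with probability at least $1-\eta$,
\[
\Bigl\|\int\Pi\,d(\hat\mu-\mu)\Bigr\|\le38B_0e^{-r}+2B_0\sqrt{\frac{40m\ln(1/\eta)}{S}} .
\]
Using $\ln y\le y$, $24e<66$, and Eq.~\eqref{eq:localr},
\[
\ln B_0=2m\ln\frac{24e\lambda m}{\bar b}+2m\ln\frac{r}{4m}\le r-\ln\frac{152}{\eps},
\]
so the first term is at most $\eps/4$.
The second is at most $\eps/4$ for $S=2560\,mB_0^2\,\eps^{-2}\ln(1/\eta)$.
This proves Eq.~\eqref{eq:goal}.
Since $6e<17$ and $K=9r=O(S)$, the shot count is that of Eq.~\eqref{eq:local}.
The last sample time is $K\pi/(2\Lambda)=9\pi/(2e\lambda)<6/\lambda$. \qed

\end{document}
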